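# Relaxation of Optimal Control for the Sandpile Quasi-variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal design of the rigid surface under a growing sandpile. The state solves Prigozhin's evolutionary quasi-variational inequality, in continuous space and time and with its original discontinuous gradient constraint. For planar domains we determine the closure of the control-to-state graph over Lipschitz supports. It consists exactly of the evolutions in which material moves along *arbitrary* paths that descend at least at the angle of repose. Each such evolution is a uniform limit of exact solutions with the same source, on supports converging strongly in every $W^{1,q}$, $q<\infty$. Under a slope bound, the resulting relaxed control problem has optimal solutions, and its value is the limit of the original values as the constraint tolerance tends to zero. The original problem, in contrast, may have no optimal solution, even after Sobolev regularization of the control.

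## 1. Introduction

Granular material is poured at rate $f$ onto a rigid support $y_0$, and one wishes to alter the support slightly so that little material settles in a given region. Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg [2] cast this task as an *optimal control problem* $(\mathbb P)$ for Prigozhin's *quasi-variational inequality* (QVI). They obtained optimal solutions after regularizing the constraint and discretizing in space, and necessary conditions after discretizing in time as well. For $(\mathbb P)$ itself they pointed to the basic obstruction: if $y^n$ solves the QVI on supports $y_0^n\to y_0$, it is not known what the limit of $y^n$ solves.

This paper answers that question. For the Euclidean norm and critical slope $\alpha$, the model can be written formally in terms of a surface flux $\mathbf q$ as
$$\partial_ty+\operatorname{div}\mathbf q=f,\qquad |\nabla y|\le\alpha\ \text{ where }y>y_0,\qquad -\nabla y\cdot\mathbf q=\max(\alpha,|\nabla y|)\,|\mathbf q| .$$
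We prove that the limits are precisely the evolutions in which the last relation is replaced by
$$-\nabla y\cdot\mathbf q\ge\alpha|\mathbf q| .$$
On steep bare ground, the direction of flow therefore becomes a *second control*, which ranges over a cone and may depend on time. The main point (Theorem 4) is that every such routing is approximated by exact solutions of the QVI, with the same source, after an arbitrarily small and time-independent change of the support.

This yields an *exact relaxation* of the slope-constrained control problem, together with existence of optimal solutions (Theorem 5). Relaxation cannot be avoided. Problem $(\mathbb P)$ may have *no optimal solution*, and the QVI may have *no solution at all* on a piecewise affine support (Theorem 6).

The state problem is well posed on supports without steep slopes [4, 16]. On steep supports, existence was proved in [5, 17] for continuous regularizations of the constraint. Control of a penalized stationary model is treated in [3], and measure data on a flat support in [7]. The results closest to ours concern the closure of isotropic metrics and of *prescribed* gradient constraints [6, 8]. Here the constraint depends discontinuously on the state, and the control is at once the coefficient, the obstacle, and the initial datum. To our knowledge, no relaxation of this problem was previously known.

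Section 2 states the original and relaxed problems, and Section 3 develops the basic properties of the latter. Section 4 constructs supports on which the two dynamics coincide. Section 5 shows that this can be done without destroying the routes one wants to use. Section 6 proves the relaxation theorem by discrete approximations, and Section 7 applies it to optimal control. Section 8 discusses the scope of the results.

## 2. Problem Formulation and Relaxation

Throughout, $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $T,\alpha>0$, $p\in[1,\infty]$, and $f\in L^1(\Omega)$ is nonnegative and nonzero. We write $f(E):=\int_Ef\,dx$ and $|f|:=f(\Omega)$.

Lengths, balls, and Lipschitz constants refer to the norm $\|x\|:=\alpha|x|_{p'}$, whose dual is $\|\xi\|_*=|\xi|_p/\alpha$. The critical slope is then $1$. Put $\rho:=\operatorname{dist}(\cdot,\mathbb R^2\setminus\Omega)$.

A *support* is a nonnegative Lipschitz function on $\mathbb R^2$ that vanishes outside $\Omega$. Nonnegativity excludes the influx through $\partial\Omega$ discussed in [5]. For $u\ge y_0$, let
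$$\mathcal K(u,y_0):=\big\{v\in H_0^1(\Omega)\ \big|\ \|\nabla v\|_*\le M(u,y_0)\text{ a.e.}\big\},\qquad M(u,y_0):=\begin{cases}1&\text{if }u>y_0,\\ \max(1,\|\nabla y_0\|_*)&\text{if }u=y_0.\end{cases}$$
We call $u\ge y_0$ *stable*, and write $u\in\mathcal S(y_0)$, if $u\in\mathcal K(u,y_0)$. Gradients agree a.e. on coincidence sets. Hence the stable functions are exactly the supports $u\ge y_0$ that are locally $1$-Lipschitz on $\{u>y_0\}$, and they satisfy
$$M(u,y_0)=\max(1,\|\nabla u\|_*)\ \text{ a.e.},\qquad \operatorname{Lip}u\le\max(1,\operatorname{Lip}y_0).\tag{2.1}$$

**Problem** $(\mathbf{QVI}(y_0))$. Find $y\in C([0,T]\times\overline\Omega)$ with $y(0)=y_0$, $y(t)\in\mathcal S(y_0)$, and $0\le\partial_ty\in L^\infty_{w*}(0,T;\mathcal M(\Omega))$ such that, for a.e. $t$,
$$\langle\partial_ty(t)-f,\,v-y(t)\rangle\ge0\quad\text{for all }v\in\mathcal K(y(t),y_0).\tag{2.2}$$

The time derivative is a finite measure, as in [17]. In [2] one requires $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$ instead. Such solutions are also solutions in our sense. Indeed, they belong to $C([0,T];L^2)$ and are equi-Lipschitz in $x$, so they are continuous. Testing with $\max(y(t),y(s))$ for $s<t$ shows that $\|(y(s)-y(t))^+\|_{L^2}$ is nonincreasing in $t$, whence $\partial_ty\ge0$. Finally, testing with $\max(y-\delta,-\rho)$ and letting $\delta\downarrow0$ gives, in either class,
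$$\partial_ty(t)(\Omega)\le|f|.\tag{2.3}$$

**Problem** $(\mathbb P)$. Given a measurable set $\Omega_0\subset\Omega$, a support $y_0^{\rm ref}$, functions $\lambda_0\le\lambda_1$ in $H_0^1(\Omega)$, and numbers $\sigma>0$, $\sigma_1\ge0$, $q\in[1,\infty)$,
$$\begin{aligned}&\text{minimize}&&J(y,y_0):=\int_0^T\!\!\int_{\Omega_0}(y-y_0)\,dx\,dt+\frac\sigma2\|y_0-y_0^{\rm ref}\|_{L^2}^2+\sigma_1\|\nabla(y_0-y_0^{\rm ref})\|_{L^q}^q\\&\text{subject to}&&y\text{ solves }\mathbf{QVI}(y_0),\qquad y_0^{\rm ref}+\lambda_0\le y_0\le y_0^{\rm ref}+\lambda_1 .\end{aligned}$$

The cost in [2] has $\sigma_1=0$. Controls are supports unless stated otherwise.

**Definition 1 (descent paths).** A *path* is a Lipschitz curve $\gamma$ in $\mathbb R^2$, possibly constant, defined on a compact interval. Its *defect* for a continuous function $u$ is
$$\sup_{a\le b}\big[\operatorname{length}(\gamma|_{[a,b]})-u(\gamma(a))+u(\gamma(b))\big].$$
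A *descent path* of $u$ is a path of defect zero.

Defects are subadditive under concatenation. If $0\le w-u\le\delta$ along a path, its defects for $u$ and $w$ differ by at most $\delta$. A descent path of a support stops if it reaches $\partial\Omega$.

Let $\Omega^*:=\Omega\cup\{\partial\}$, where $\partial$ is an isolated point, and let $\omega:=dx+\delta_\partial$. A path that ends on $\partial\Omega$ is said to end at $\partial$. For $x\in\Omega$ and $x'\in\Omega^*$, we write $x\succeq_ux'$ if a descent path of $u$ leads from $x$ to $x'$.

**Problem** $(\mathbf{RQVI}(y_0))$. Find $y\in C([0,T]\times\overline\Omega)$, with $y(0)=y_0$ and $y(t)\in\mathcal S(y_0)$, for which there is a measurable family of nonnegative measures $\pi_t$ on $\Omega\times\Omega^*$ such that:

- for a.e. $t$, the measure $\pi_t$ has first marginal $f$ and is concentrated on $\{x\succeq_{y(t)}x'\}$;
- the second marginals $\mu_t$ satisfy $(y(t)-y_0)\,dx=\int_0^t\mu_s\,ds$ on $\Omega$.

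We call $y$ a *relaxed solution*. The measure $\pi_t$ records where the material poured at time $t$ settles. Extend $y$ to a function $\hat y$ on $[0,T]\times\Omega^*$ by letting $\hat y(t,\partial)$ be the total outflow up to time $t$. Then
$$\hat y(0,\partial)=0,\qquad(\hat y(t)-\hat y(0))\,\omega=\int_0^t\mu_s\,ds\quad\text{on }\Omega^*.\tag{2.4}$$

## 3. The Relaxed Dynamics

**Lemma 1 (elementary properties).** *Let $u,w\in\mathcal S(y_0)$.*

(a) *For $\theta\ge0$, both $\min(u,w)$ and $\max(u,w-\theta)$ belong to $\mathcal S(y_0)$. If $z_0\ge y_0$ is a support, then $\max(u,z_0)\in\mathcal S(z_0)$.*

(b) *Let $\gamma$ be a descent path of a continuous function $g$, with $g\ge y_0$ along $\gamma$. If $w>g$ at some point of $\gamma$, then $w>g$ at all later points.*

(c) *Let supports $u_n$ converge uniformly to $u$. Paths that start in $\Omega$ and whose defects for $u_n$ tend to zero converge, after reparametrization and along a subsequence, to a descent path of $u$.*

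**Proof.** Assertion (a) follows from the formulas for gradients of maxima and minima. In (b), as long as $w>g\ge y_0$, the function $w$ decreases at most at unit rate along $\gamma$, so $w-g$ is nondecreasing. In (c) the lengths are bounded, and we apply the Arzelà–Ascoli theorem and lower semicontinuity of length. $\triangle$

**Lemma 2 (filling).** *Let $u\in\mathcal S(y_0)$ and let $W\subset\Omega$ be open. There is $\bar u\in\mathcal S(y_0)$, with $\bar u\ge u$ and $\bar u=u$ outside $W$, such that every point of $W$ is joined to $\partial W$ by a descent path of $\bar u$.*

We call $\bar u$ the *filling of $u$ in $W$*.

**Proof.** Define
$$\bar u(x):=\min_\gamma\ \max_s\,[u(\gamma(s))+s],$$
where $\gamma:[0,l]\to\mathbb R^2$ ranges over $1$-Lipschitz paths from $x$ to $\mathbb R^2\setminus W$. The minimum is attained by compactness, and $\bar u\ge u$ with equality outside $W$. Prepending a segment gives
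$$\bar u(x)\le\|x-x'\|+\max\Big\{\bar u(x'),\max_{[x,x']}u\Big\}.$$
Thus $\bar u$ is Lipschitz, and locally $1$-Lipschitz on $\{\bar u>u\}$. Since $\nabla\bar u=\nabla u$ a.e. elsewhere, $\bar u$ is stable.

An optimal path satisfies $\bar u(\gamma(s))\le\bar u(x)-s$. Follow it for time $h$, switch to an optimal path from the point reached, and repeat. As $\bar u\ge0$, we leave $W$ after finitely many steps, along a path of defect $O(h)$ for $\bar u$. Now let $h\downarrow0$ and use Lemma 1(c). $\triangle$

For a support $u$, let $\Phi(u)$ be the set of Lipschitz functions $\varphi$ on $\mathbb R^2$ with $\|\nabla\varphi\|_*\le\max(1,\|\nabla u\|_*)$ a.e., and put
$$d_u(x,x'):=\sup_{\varphi\in\Phi(u)}[\varphi(x)-\varphi(x')].$$
Intrinsic distances of measurable metrics were studied in [10]. The link between sandpiles and Monge–Kantorovich transport used next is classical; see [11].

**Theorem 1 (solutions are relaxed solutions).** *Every solution of $\mathbf{QVI}(y_0)$ solves $\mathbf{RQVI}(y_0)$.*

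**Proof.** Fix $t$ for which (2.2) and (2.3) hold, and put $u:=y(t)$ and $d:=d_u$.

**Step 1:** *If $u(x)-u(x')=d(x,x')$, then a descent path joins $x$ to $x'$.* The distance $d$ is equivalent to the norm distance, and it dominates both that distance and the increments of $u$. The class $\Phi(u)$ is closed under lattice operations, addition of constants, and locally uniform limits. It therefore contains the functions $d(\cdot,x')$, and it consists exactly of the functions that are $1$-Lipschitz for $d$.

Let $d^h$ be the infimum of $\sum d(x_i,x_{i+1})$ over chains with $\|x_i-x_{i+1}\|\le h$. On each ball of radius $h/2$, the function $d^h(\cdot,x')$ is $1$-Lipschitz for $d$, so by McShane extension it agrees there with an element of $\Phi(u)$. Hence it belongs to $\Phi(u)$, and $d^h=d$.

Almost optimal chains from $x$ to $x'$ thus give polygons whose defects for $u$ tend to zero as $h\downarrow0$. Lemma 1(c) proves the claim.

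**Step 2:** *Duality.* Equip $\overline\Omega$, with its boundary collapsed to the point $\partial$, with the distance
$$\bar d(x,x'):=\min\{d(x,x'),\ d(x,\Omega^c)+d(x',\Omega^c)\}.$$
By (2.1), the $1$-Lipschitz functions for $\bar d$ that vanish at $\partial$ form the set $\mathcal K(u,y_0)$. By (2.3), we can complete $\partial_ty(t)$ to a nonnegative measure $\mu_t$ of mass $|f|$ by adding an atom at $\partial$.

Inequality (2.2) says that $u$ is a Kantorovich potential between $f$ and $\mu_t$. By Kantorovich–Rubinstein duality [18, Theorem 1.14], some coupling $\pi_t$ of these measures is concentrated on $\{u(x)-u(x')=\bar d(x,x')\}$.

Consider such a pair. If $x'\in\Omega$, then $u(x)-u(x')\le u(x)\le d(x,\Omega^c)$, which forces $\bar d(x,x')=d(x,x')$. If $x'=\partial$, replace it by a $d$-nearest point of $\Omega^c$. In both cases Step 1 gives $x\succeq_ux'$. The admissible pairs $(t,\pi_t)$ form a Borel set, so the Jankov–von Neumann selection theorem provides a measurable choice. $\triangle$

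We will use that, for a constant $c_L>0$, every nonnegative $2L$-Lipschitz function $g$ of compact support satisfies
$$\int_{\mathbb R^2}g\,dx\ge c_L(\max g)^3.\tag{3.1}$$

**Lemma 3 (compactness).** *Let $y^n(t)$, $t\in[0,T]$, be $L$-Lipschitz supports with $y^n(0)=y_0^n\to y_0$ uniformly. Let $\pi_t^n$ be measures of mass $|f|$ whose second marginals satisfy (2.4) for $\hat y^n$. Suppose that, for some $\varepsilon_n\to0$:*

- *$y^n(t)$ lies within uniform distance $\varepsilon_n$ of $\mathcal S(y_0^n)$;*
- *$\pi^n_t$ is concentrated on pairs joined by a path of defect at most $\varepsilon_n$ for $y^n(t)$;*
- *the $(t,x)$-marginals of $\pi_t^n\,dt$ converge narrowly to $f\,dx\,dt$.*

*Then, along a subsequence, $\hat y^n\to\hat y$ uniformly and $\pi^n_t\,dt\to\pi_t\,dt$ narrowly, where $(y,\pi_t)$ solves $\mathbf{RQVI}(y_0)$.*

**Proof.** By (2.4) and (3.1), the functions $\hat y^n$ are uniformly $\frac13$-Hölder in time, so the Arzelà–Ascoli theorem applies. The $x'$-marginals have uniformly bounded densities with respect to $\omega$, so the measures are tight. Identity (2.4) passes to the limit because the time marginal is $|f|\,dt$.

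On a closed ball where $y(t)>y_0$, the stable functions approximating $y(t)$ are eventually $1$-Lipschitz. Hence $y(t)$ is stable. By Lemma 1(c), every point $(t,x,x')$ in the support of the limit measure satisfies $x\succeq_{y(t)}x'$. $\triangle$

## 4. Supports on Which the Two Dynamics Coincide

The converse of Theorem 1 fails, since the QVI forces steepest descent. We now build thin strips into the support along which steepest descent points in any desired descending direction. The idea is related to the approximation of Finsler metrics by isotropic ones [6, 8], and we implement it by the Baire method familiar from differential inclusions [9].

For a support $z$, put
$$\mathcal L_z(\gamma):=\int\max\big(\|\gamma'\|,|(z\circ\gamma)'|\big).$$

**Definition 2 (paved supports).** A support $z$ is *paved* if $d_z(a,b)\le\mathcal L_z(\gamma)$ for every path $\gamma$ in $\Omega$ with endpoints $a,b$.

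**Lemma 4 (equivalence on paved supports).** *Let $z_0$ be paved, $u\in\mathcal S(z_0)$, and $x\succeq_ux'$. Then*
$$(v-u)(x)\le(v-u)(x')\quad\text{for all }v\in\mathcal K(u,z_0),\tag{4.1}$$
*where $(v-u)(\partial):=0$. Consequently, every solution of $\mathbf{RQVI}(z_0)$ solves $\mathbf{QVI}(z_0)$.*

**Proof.** Let $\gamma$ be the descent path. Where $u>z_0$, we have $|(v\circ\gamma)'|\le\|\gamma'\|\le-(u\circ\gamma)'$.

For a.e. remaining parameter, $(z_0\circ\gamma)'=(u\circ\gamma)'$. Since $v\in\Phi(z_0)$, Definition 2 applied to short subarcs gives there
$$|(v\circ\gamma)'|\le\max\big(\|\gamma'\|,|(u\circ\gamma)'|\big)=-(u\circ\gamma)'.$$
Integration along $\gamma$ yields (4.1). Integrating (4.1) against $\pi_t$ yields (2.2). $\triangle$

A *network* is a finite union of images of paths.

**Theorem 2 (paved supports are generic).** *Let $y_0$ be a support, $N$ a network, $\varepsilon>0$, and $L\ge1$ with $L>\operatorname{Lip}y_0$. Equip*
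$$X:=\big\{z\ \big|\ \operatorname{Lip}z\le L,\ \ y_0\le z\le y_0+\varepsilon\rho,\ \ z=y_0\text{ on }N\big\}$$
*with the $H^1$ metric. Then the paved supports form a residual, hence dense, subset of $X$.*

**Proof.** The space $X$ is complete, and convergence in it implies uniform convergence.

**Step 1:** *Reduction to one curve.* Fix a closed ball $G\subset\Omega$ and distinct points $a,b\in G$. Let $D(z):=d_z(a,b)$, and let $R(z)$ be the infimum of $\mathcal L_z$ over paths in $G$ from $a$ to $b$.

The quantity $\mathcal L_z(\gamma)$ is the length of the curve $(\gamma,z\circ\gamma)$ for a norm on $\mathbb R^3$. Hence the infimum is attained and $R$ is lower semicontinuous. The function $D$ is upper semicontinuous: if $z_n\to z$ in $H^1$, every locally uniform limit of functions in $\Phi(z_n)$ belongs to $\Phi(z)$.

So the set $\{D-R<\delta\}$ is open for each $\delta>0$, and it suffices to prove that it is dense. Indeed, we can then intersect over rational $G,a,b,\delta$, use continuity in $(a,b)$, and subdivide an arbitrary path into short arcs.

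Fix $z\in X$. Taking a convex combination with $y_0$, we may assume that $L_0:=\operatorname{Lip}z<L$ and that $z\le y_0+\varepsilon_0\rho$ with $\varepsilon_0<\varepsilon$. Let $\gamma$ be a minimizer for $R(z)$, parametrized by arclength. It is injective.

**Step 2:** *Construction of one strip.* For a.e. $s$, the derivatives $e:=\gamma'(s)$ and $c:=(z\circ\gamma)'(s)$ exist, and $\|e\|=1$. With $x^*:=\gamma(s)$ we then have
$$z(x^*+te)=z(x^*)+ct+o(|t|).\tag{4.2}$$

Moreover, for a.e. $s$, the points of $N$ within distance $O(h)$ of $x^*$ lie within $o(h)$ of the line $x^*+\mathbb Re$. To see this, recall that the rectifiable set $N\cup\gamma$ has an approximate tangent line at $\mathcal H^1$-a.e. point [1, Theorem 2.83]. Since the set consists of finitely many curves, a point at distance of order $h$ from that line would bring with it length of order $h$ away from the line, which is impossible.

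Fix such an $s$, a number $\kappa\in(0,1)$, and a unit vector $\nu$ with $\operatorname{dist}(\nu,\mathbb Re)=1$. Below, $C$ is independent of $s,\kappa,h$, while $h$ is small depending on $s$ and $\kappa$. Put
$$\xi(t):=x^*+\kappa h\nu+te,\qquad|t|\le h,$$
and let $Q$ be the closed $h^2$-neighborhood of this segment. Choose an affine function $\ell$ with
$$\nabla\ell\cdot e=c,\qquad\|\nabla\ell\|_*=|c|,\qquad\min_{|t|\le h}(\ell-z)(\xi(t))=\tfrac12(L-L_0)\kappa h,$$
and let $t_0$ attain the minimum. By (4.2), $0<\ell-z\le C\kappa h$ on $Q$. Define
$$g(x):=\max_{\xi\in Q}\,[\ell(\xi)-L\|x-\xi\|].$$
This function is $L$-Lipschitz and equals $\ell$ on $Q$. Since $L_0<L$, it exceeds $z$ only within distance $C\kappa h$ of $Q$.

We claim that $g\le z$ on $N$. A point $x\in N$ in that neighborhood of $Q$ has the form $x^*+t'e+o(h)$, and each $\xi\in Q$ has the form $\xi(t)+o(h)$. By (4.2),
$$\begin{aligned}\ell(\xi)-z(x)&=\tfrac12(L-L_0)\kappa h+z(\xi(t_0))-z\big(x^*+(t'-t+t_0)e\big)+o(h)\\&\le\tfrac12(L-L_0)\kappa h+L_0\|x-\xi\|+o(h)\ <\ L\|x-\xi\|,\end{aligned}$$
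because $\|x-\xi\|\ge\kappa h-o(h)$. This proves the claim. As $\rho(x^*)>0$ and $\varepsilon_0<\varepsilon$, we conclude that $\max(z,g)\in X$ for small $h$.

**Step 3:** *Covering the curve.* For small $h$, the closed ball of radius $(1+C\kappa)h$ about $x^*$ contains both $\{g>z\}$ and $\gamma([s-h,s+h])$. By injectivity and differentiability, the length of $\gamma$ in this ball is at most $2(1+C\kappa)h+o(h)$. Also,
$$2h\max(1,|c|)\le\mathcal L_z(\gamma|_{[s-h,s+h]})+o(h).$$
Admit only those $h\le\kappa$ for which all the errors $o(h)$ are below $\kappa h$.

By the Vitali–Besicovitch theorem [1, Theorem 2.19], finitely many disjoint balls of this kind cover $\gamma$ up to length $\kappa$. The associated intervals $[s_i-h_i,s_i+h_i]$ are disjoint and cover the parameter interval up to measure $C\kappa$.

Set $z_\kappa:=\max(z,g_1,g_2,\dots)\in X$. It differs from $z$ on a set of area at most $C\sum h_i^2\le C\kappa$, so $z_\kappa\to z$ in $X$ as $\kappa\downarrow0$.

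Every $\varphi\in\Phi(z_\kappa)$ is $L$-Lipschitz. It is also $\max(1,|c_i|)$-Lipschitz on the convex set $Q_i$, where $z_\kappa=\ell_i$. Its increment over the $i$th arc is therefore at most $2h_i\max(1,|c_i|)+C\kappa h_i$ in absolute value. Summing gives
$$D(z_\kappa)\le R(z)+C\kappa .$$
Since $R$ is lower semicontinuous, $D(z_\kappa)-R(z_\kappa)<\delta$ for small $\kappa$. $\triangle$

## 5. Persistence of Descent Paths

An arbitrarily small change of the support can destroy a descent path and send the material to a distant place. Theorem 2 lets us preserve finitely many paths, but a distributed source uses a continuum of them. The next result closes this gap by enclosing a typical path between two preserved ones. This is the step that requires the plane.

A *target* is either an open ball with closure in $\Omega$ or the set $\{\partial\}$. We write $x\succeq_uB$ if $x\succeq_ux'$ for some $x'\in B$.

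**Theorem 3 (a network protects most routes).** *Let $u\in\mathcal S(y_0)$, $L\ge\max(1,\operatorname{Lip}y_0)$, and $\eta>0$. Let $B$ be a target and $E:=\{x\in\Omega\mid x\succeq_uB\}$. Then there exist a network $N$, a number $\varepsilon>0$, and a Borel set $Z$ with $f(Z)\le\eta$ such that the following holds. If $z_0$ is a support with*
$$\operatorname{Lip}z_0\le L,\qquad y_0\le z_0\le y_0+\varepsilon,\qquad z_0=y_0\ \text{ on }N,$$
*then for each $x\in E\setminus Z$ there is $\tilde u\in\mathcal S(z_0)$ with $u\le\tilde u\le u+\eta$ and $x\succeq_{\tilde u}B$.*

**Proof.** By Lemma 1(c), $E$ is an $F_\sigma$ set. We show that a.e. $x\in E$ has a neighborhood at all of whose points the conclusion holds, with $N$ and $\varepsilon$ depending on $x$. This suffices: countably many of these neighborhoods cover almost all of $E$, and finitely many cover it up to $f$-measure $\eta$. We then take the union of their networks and the least $\varepsilon$.

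For $x\in B$, take $\tilde u=\max(u,z_0)$ and constant paths. From now on, $x\notin B$.

**Step 1:** *Typical starting points.* Parametrize descent paths by height. Thus $\gamma[\zeta]$ is the point of $\gamma$ where $u=\zeta$, and we extend this map by constants to $\zeta\in[0,\max u]$. The descent paths from $\Omega$ to $B$ then form a separable metric space $\Gamma$ for the uniform distance.

For each member of a countable base of $\Gamma$, consider the set of starting points of its paths. Almost every point of that set is a point of outer Lebesgue density one. Discarding a null set, we may therefore assume that $u$ is differentiable at $x$ and that:

$(\ast)$ for each $\gamma\in\Gamma$ starting at $x$ and each $\beta>0$, the starting points of the paths in $\Gamma$ that are $\beta$-close to $\gamma$ have outer density one at $x$.

Fix such a $\gamma$. It is nonconstant, so $\nabla u(x)\ne0$. Put $\zeta_0:=u(x)$. Choose linear coordinates $(\xi_1,\xi_2)$ centered at $x$ such that $\xi_1$ is $1$-Lipschitz and $\xi_2$ is the differential of $u$ at $x$. Let $H$ be the half-line $\{\xi_1=0,\ \xi_2\ge0\}$. Fix $r_0>0$, smaller than the total drop of $u$ along $\gamma$, such that $u\ge\zeta_0$ at all points of $H$ within distance $2r_0$ of $x$.

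**Step 2:** *A loop around $x$.* Take $\beta>0$ small, and then $r>0$ much smaller. By $(\ast)$, there are paths $\gamma^\pm\in\Gamma$, both $\beta$-close to $\gamma$, whose starting points $x^\pm$ have coordinates $(\pm2r,r)+o(r)$. Hence
$$u=\zeta_0+r+o(r)\ge\zeta_0+r/2\quad\text{on }[x^-,x^+].\tag{5.1}$$
Join the endpoints of $\gamma^\pm$ by an arc $A$ lying within $C\beta$ of the endpoint of $\gamma$, where $C\ge1$ is independent of $\beta$ and $r$. If $B$ is a ball, $A$ is a segment in $B$. Otherwise $A$ is an arc of the Lipschitz boundary $\partial\Omega$. Let $\Lambda$ be the loop formed by $[x^-,x^+]$, $\gamma^+$, $A$, and $\gamma^-$.

We claim that $\Lambda$ has winding number $\pm1$ about $x$. Split it into an upper and a lower loop along the segment joining the two points $\gamma^\pm[\zeta_0-r_0]$.

The lower loop is contractible in the $C\beta$-neighborhood of the part of $\gamma$ below height $\zeta_0-r_0$. If $CL\beta<r_0$, then $u<\zeta_0$ in that neighborhood. So the lower loop has winding number zero.

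The upper loop lies within distance $2r_0$ of $x$. The parts of $\gamma^\pm$ where $u\ge\zeta_0$ have length at most $r+o(r)$, so they miss $H$. On the other parts, and on the splitting segment, $u<\zeta_0$, so these miss $H$ too. Thus the upper loop meets $H$ exactly once, transversally, on $[x^-,x^+]$. This proves the claim.

The whole loop $\Lambda$ is contractible in the closed $C\beta$-neighborhood of $\gamma$. Therefore the component $W_0$ of $\mathbb R^2\setminus\Lambda$ containing $x$ lies in that neighborhood. If $B$ is a ball, then $\gamma$ is compact in $\Omega$, and $\overline{W_0}\subset\Omega$ for small $\beta$.

**Step 3:** *Filling the loop.* Put $N:=\gamma^-\cup\gamma^+$, and take $\varepsilon<\min(\eta,r/4)$. Let $W$ be $W_0\cap\Omega$ with the endpoint of $\gamma$ removed. Given $z_0$ as in the statement, let $\tilde u\in\mathcal S(z_0)$ be the filling of $\max(u,z_0)$ in $W$.

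Then $\tilde u=u$ on $N$, so $\gamma^\pm$ are descent paths of $\tilde u$. Outside $W$ we have $\tilde u\le u+\varepsilon$. Every point of $W$ lies within $(C+1)\beta$ of $N$, so $\tilde u-u\le2L(C+1)\beta\le\eta$ in $W$ for small $\beta$.

The path $\gamma$ is a descent path of $u+\varepsilon\ge z_0$, and it ends outside $W$. Lemma 1(b) therefore gives the sharper bound $\tilde u(x)\le\zeta_0+\varepsilon$. Consequently $\tilde u<\zeta_0+r/2$ on a ball $V\subset W$ about $x$ of radius at most $r/(4L)$, which can be chosen independently of $z_0$.

From each point of $V$, a descent path of $\tilde u$ leads to $\partial W$. By (5.1) it cannot end on $[x^-,x^+]$. If it ends on $\gamma^\pm$, we continue along that path to $B$. In all other cases it has already reached $B$. $\triangle$

## 6. Discrete Approximations and the Relaxation Theorem

It remains to turn the surviving routes into an evolution that follows a prescribed relaxed solution. We add the material in small portions, in the spirit of the lattice model of [12]. Each portion is placed where the prescribed solution would have placed material earliest.

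Fix $L\ge1$, a support $z_0$ with $\operatorname{Lip}z_0\le L$, and a mass $m>0$. Put $\delta:=(m/c_L)^{1/3}$. A *state* is a function $\hat w$ on $\Omega^*$ whose restriction $w$ to $\Omega$ belongs to $\mathcal S(z_0)$.

A *move* from $\hat w$ with source $x\in\Omega$ is a state $\hat w'\ge\hat w$ such that $\int(\hat w'-\hat w)\,d\omega=m$ and every raised point is the end of a path from $x$ of defect at most $3\delta$ for $w$. By (3.1), a move satisfies $w'-w\le\delta$.

**Lemma 5 (existence of moves).** *A move always exists. Suppose in addition that $\tilde u\in\mathcal S(z_0)$ and $x\succeq_{\tilde u}x'$, where either $x'=\partial$ or $\tilde u(x')\ge w(x')+\delta$. Then at least one of the following holds:*

(a) *some move raises only points of $\Omega$ and satisfies $w'\le\tilde u$ at those points;*

(b) *$x'=\partial$, and adding $m$ to $\hat w(\partial)$ is a move.*

**Proof.** Let $W$ be the open set of points of $\Omega$ reached from $x$ with defect less than $3\delta$ for $w$. Let $\bar w$ be the filling of $w$ in $W$.

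Suppose that a stable function $w^*\le\bar w$ exceeds $w$ by at least $\delta$ somewhere. Then $\int(w^*-w)^+\ge m$ by (3.1). Hence $\max(w,w^*-\theta)$, with the outflow unchanged, is a move for a suitable $\theta\ge0$.

For the first assertion, follow a descent path of $\bar w$ from $x$ to $\partial W$. If $\bar w-w\ge\delta$ somewhere on it, take $w^*=\bar w$. Otherwise its defect for $w$ is at most $\delta$. Its endpoint, which is not in $W$, then lies on $\partial\Omega$, and we add $m$ to $\hat w(\partial)$.

For the second assertion, Lemma 1(b) gives $w\le\tilde u$ along the descent path from $x$ to $x'$. If $\tilde u-w<\delta$ along this whole path, then (b) holds. Otherwise let $x''$ be its first point with $\tilde u-w\ge\delta$. This point lies in $\Omega$ and is reached with defect at most $\delta$ for $w$.

We show that $w^*:=\min(\bar w,\tilde u)$ exceeds $w$ by at least $\delta$ somewhere, which gives (a). This is clear if $\bar w(x'')\ge\tilde u(x'')$. If not, follow a descent path of $\bar w$ from $x''$ to $\partial W$. By Lemma 1(b), $\bar w<\tilde u$ along it, so it ends in $\Omega\setminus W$. We must then have $w^*-w=\bar w-w>\delta$ somewhere on it, since otherwise its endpoint would be reached from $x$ with defect at most $2\delta$. $\triangle$

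**Theorem 4 (closure of the control-to-state graph).** *Let $y_0$ be a support.*

(i) *Problem $\mathbf{RQVI}(y_0)$ has a solution.*

(ii) *Let supports $y_0^n$ with bounded Lipschitz constants converge uniformly to $y_0$, and let $y^n$ solve $\mathbf{QVI}(y_0^n)$ or $\mathbf{RQVI}(y_0^n)$. Then a subsequence of $y^n$ converges uniformly to a solution of $\mathbf{RQVI}(y_0)$.*

(iii) *Conversely, let $y$ solve $\mathbf{RQVI}(y_0)$ and let $\varepsilon>0$. Then there exist a support $z_0$ and a solution $z$ of $\mathbf{QVI}(z_0)$, with the same source $f$, such that*
$$y_0\le z_0\le y_0+\varepsilon\rho,\qquad\operatorname{Lip}z_0\le\max(1,\operatorname{Lip}y_0)+\varepsilon,\qquad\|z_0-y_0\|_{H^1}+\|z-y\|_\infty\le\varepsilon .$$

**Proof.** Assertion (ii) follows from Theorem 1 and Lemma 3. Step 1 below proves (i), and Steps 2–5 prove (iii).

**Step 1:** *The discrete scheme.* Fix a countable algebra of Borel subsets of $\Omega$ containing a base of the topology. By the strong law of large numbers, there is a sequence $x_1,x_2,\dots$ in $\Omega$ that visits each set $E$ of the algebra with frequency $f(E)/|f|$.

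For $T/\tau\in\mathbb N$, put $t_i:=i\tau$ and $m:=\tau|f|$. For every interval $I\subset[0,T]$ and every such $E$,
$$m\,\#\{i\mid t_i\in I,\ x_i\in E\}\to|I|\,f(E)\quad\text{as }\tau\to0.\tag{6.1}$$

Given a support $z_0$, start from $w_0=z_0$ with zero outflow, and let $\hat w_i$ be any move from $\hat w_{i-1}$ with source $x_i$. Let $\hat z^\tau$ be the piecewise affine interpolant of these states, and put
$$\pi^\tau_t:=\tau^{-1}\,\delta_{x_i}\otimes(\hat w_i-\hat w_{i-1})\,\omega\qquad\text{for }t_{i-1}<t\le t_i.$$
Lemma 3 applies as $\tau\to0$, with errors $4\delta\to0$. So a subsequence converges to a solution of $\mathbf{RQVI}(z_0)$, whichever moves are chosen.

**Step 2:** *Choice of the supports.* Let $(y,\pi_t)$ be the given relaxed solution, with second marginals $\mu_t$. Let $\Sigma\subset[0,T]$ be the full-measure set on which the conditions on $\pi_t$ hold. Choose $s_j\in\Sigma$ such that the pairs $(s_j,\mu_{s_j})$ are dense in $\{(s,\mu_s)\mid s\in\Sigma\}$, with the narrow topology on measures. Let the targets $B_k$ enumerate $\{\partial\}$ and the rational balls with closure in $\Omega$, and put
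$$E_{jk}:=\{x\in\Omega\mid x\succeq_{y(s_j)}B_k\}.$$

For each $n$, apply Theorem 3 to all pairs $(y(s_j),B_k)$ with $j,k\le n$, taking $\eta=2^{-n}n^{-2}$ and $L=\max(1,\operatorname{Lip}y_0)+1$. Then apply Theorem 2 to the union of the resulting networks. We obtain a paved support $z_0^n$ with
$$y_0\le z_0^n\le y_0+\rho/n,\qquad\operatorname{Lip}z^n_0\le\max(1,\operatorname{Lip}y_0)+1/n,\qquad\|z_0^n-y_0\|_{H^1}\le1/n,$$
and a Borel set $Z_n$ with $f(Z_n)\le2^{-n}$. They have the property that, for all $j,k\le n$ and $x\in E_{jk}\setminus Z_n$,
$$\text{some }\tilde u\in\mathcal S(z_0^n)\text{ satisfies }\ y(s_j)\le\tilde u\le y(s_j)+1/n\ \text{ and }\ x\succeq_{\tilde u}B_k.\tag{6.2}$$
We include all the sets $E_{jk}$ and $Z^l:=\bigcup_{n\ge l}Z_n$ in the algebra of Step 1.

**Step 3:** *Choice of the moves.* On the support $z_0^n$, say that a move *fits under $s_j$* if $\hat w_i\le\hat y(s_j)+1/n$ at all raised points of $\Omega^*$. At each step, choose a move that fits under the smallest possible time among $s_1,\dots,s_n$. If there is none, choose any move. Since $\hat y$ is nondecreasing in time, the chosen move fits under $s_j$, $j\le n$, whenever some move does.

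By Step 1 and Lemma 4, there are a solution $z^n$ of $\mathbf{QVI}(z_0^n)$ and a stepsize $\tau_n\le1/n$ for which the discrete evolution is uniformly within $1/n$ of $z^n$. By Lemma 3, these discrete evolutions converge along a subsequence to a solution $(z,\pi'_t)$ of $\mathbf{RQVI}(y_0)$, with second marginals $\mu'_t$. Hence $z^n\to z$ uniformly. It remains to prove that $z=y$.

**Step 4:** *Comparison of the deposition rates.* We show that, for a.e. $t$ and all $s\in\Sigma$,
$$\mu_s\{\hat z(t)<\hat y(s)\}\le\mu'_t\{\hat z(t)\le\hat y(s)\}.\tag{6.3}$$

Fix $j$ and $t^*\in(0,T)$. Let $\mathcal I$ be a finite set of indices $k$ such that $\hat z(t^*)<\hat y(s_j)$ on $\overline{B_k}$, and put $E:=\bigcup_{k\in\mathcal I}E_{jk}$. By uniform convergence, there is $c>0$ such that, for all sufficiently short closed intervals $I\ni t^*$ and all large $n$,
$$\hat w_{i-1}\le\hat y(s_j)-c\quad\text{on }\bigcup_{k\in\mathcal I}B_k\quad\text{whenever }t_i\in I.$$

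Fix $l$, and take $n$ so large that $n\ge l$, $n\ge j$, $n\ge k$ for all $k\in\mathcal I$, and $\delta,m\le c$. If $t_i\in I$ and $x_i\in E\setminus Z^l$, then (6.2) and Lemma 5 provide a move that fits under $s_j$. So the chosen move fits under $s_j$ as well.

For any $\eta>0$ and large $n$, the mass of these moves, apart from at most one at the left end of $I$, is deposited in the closed set
$$\{(t,x')\mid t\in I,\ \hat z(t,x')\le\hat y(s_j,x')+\eta\}.$$
Apply (6.1) and the portmanteau theorem, and then let $\eta\downarrow0$ and $l\to\infty$. This gives
$$\int_I\mu'_t\{\hat z(t)\le\hat y(s_j)\}\,dt\ \ge\ |I|\,f(E)\ \ge\ |I|\,\mu_{s_j}\Big(\bigcup_{k\in\mathcal I}B_k\Big).$$
The last inequality holds because $\pi_{s_j}$ carries mass into these targets only from $E$.

Let $t^*$ be a Lebesgue point of the integrand for every $j$. Shrink $I$ to $t^*$, and then let the targets exhaust the open set $\{\hat z(t^*)<\hat y(s_j)\}$. We obtain (6.3) for $t=t^*$ and all $s=s_j$.

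For general $s\in\Sigma$, take $(s_j,\mu_{s_j})\to(s,\mu_s)$. For every $\eta>0$,
$$\mu_s\{\hat z(t)<\hat y(s)-\eta\}\le\liminf\mu_{s_j}\{\hat z(t)<\hat y(s_j)\}\le\mu'_t\{\hat z(t)\le\hat y(s)+\eta\}.$$
Letting $\eta\downarrow0$ proves (6.3).

**Step 5:** *Doubling the time variable.* Following Kruzhkov's idea [13], consider
$$F(s,t):=\int_{\Omega^*}(\hat y(s)-\hat z(t))^+\,d\omega .$$
This function is Lipschitz by (2.4). At each point of $\Omega^*$, both $\hat y$ and $\hat z$ are continuous and nondecreasing in time, so their Stieltjes measures do not charge their own level sets. The chain rule and (2.4) thus give, for a.e. $(s,t)$,
$$\partial_sF=\mu_s\{\hat z(t)<\hat y(s)\},\qquad\partial_tF=-\mu'_t\{\hat z(t)\le\hat y(s)\}.$$
By (6.3), $\partial_sF+\partial_tF\le0$ a.e. Hence $F$ is nonincreasing along almost every line $s-t=\text{const}$, and by continuity along the diagonal. Since $F(0,0)=0$, we get $\hat y(t)\le\hat z(t)$. Both functions have integral $\int y_0\,dx+t|f|$, so they are equal. $\triangle$

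Theorem 4(i), Lemma 4, and Theorem 2 with $y_0=0$, $N=\emptyset$, $\varepsilon=L$ also give a solvability result. For every $L\ge1$, the original QVI has a solution for all $f$ on an $H^1$-residual set of $L$-Lipschitz supports.

## 7. Existence and Nonexistence of Optimal Solutions

Fix a slope bound $L\ge1$. For a tolerance $\varepsilon\ge0$, let $\mathcal A_\varepsilon$ be the set of supports with
$$y_0^{\rm ref}+\lambda_0\le y_0\le y_0^{\rm ref}+\lambda_1+\varepsilon\rho,\qquad\operatorname{Lip}y_0\le L+\varepsilon ,$$
and assume that $\mathcal A_0\neq\emptyset$.

**Problem** $(\mathbb P_\varepsilon)$. Minimize $J(y,y_0)$ over $y_0\in\mathcal A_\varepsilon$ and solutions $y$ of $\mathbf{QVI}(y_0)$.

**Problem** $(\overline{\mathbb P}_\varepsilon)$. Minimize $J(y,y_0)$ over $y_0\in\mathcal A_\varepsilon$ and solutions $y$ of $\mathbf{RQVI}(y_0)$.

Denote the two infima by $V(\varepsilon)$ and $\overline V(\varepsilon)$. The second problem is the exact relaxation of the first, in the sense of Warga's minimizing approximate solutions [19].

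**Theorem 5 (existence and exactness for the relaxed control problem).** *For every $\varepsilon\ge0$ the following hold.*

(i) *Problem $(\overline{\mathbb P}_\varepsilon)$ has an optimal solution.*

(ii) *$\overline V(\varepsilon)=\lim_{\varepsilon'\downarrow\varepsilon}V(\varepsilon')$. In particular, $V=\overline V$ outside an at most countable set of tolerances.*

(iii) *The optimal solutions of $(\overline{\mathbb P}_\varepsilon)$ are exactly the uniform limits of feasible pairs $(y^n,y_0^n)$ of $(\mathbb P_{\varepsilon_n})$ with $\varepsilon<\varepsilon_n\to\varepsilon$ and $J(y^n,y^n_0)-V(\varepsilon_n)\to0$.*

**Proof.** Consider relaxed pairs with controls in $\mathcal A_{\varepsilon_n}$, where $\varepsilon_n\to\varepsilon$. By the Arzelà–Ascoli theorem and Theorem 4(ii), a subsequence converges uniformly to a feasible pair of $(\overline{\mathbb P}_\varepsilon)$. The cost is lower semicontinuous along it, since the gradients converge weakly. Together with Theorem 4(i), this proves (i). It also shows that the nonincreasing function $\overline V$ is right-continuous.

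The approximations in Theorem 4(iii) have bounded gradients, so they converge in $W^{1,q}$, and $J$ converges along them. Using Theorem 1 as well, we obtain
$$\overline V(\varepsilon')\le V(\varepsilon')\le\overline V(\varepsilon)\qquad\text{for }\varepsilon'>\varepsilon .$$
This gives the limit in (ii), and the monotone function $V$ has at most countably many jumps. In (iii), one inclusion follows from lower semicontinuity and (ii), and the other from Theorem 4(iii) and (ii). $\triangle$

Theorem 4(iii) also yields a necessary optimality condition for the continuous problem. Let $(y,y_0)$ be optimal for $(\mathbb P)$ among controls in an $H^1$-neighborhood of $y_0$, and suppose that $y_0\le y_0^{\rm ref}+\lambda_1-c\rho$ for some $c>0$. Then $y$ minimizes $\int_0^T\int_{\Omega_0}y$ among *all* solutions of $\mathbf{RQVI}(y_0)$. Otherwise a better relaxed solution could be approximated by admissible exact ones.

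In other words, steepest descent must already be the best possible routing. This requirement is behind part (ii) of our last theorem, which is a sandpile counterpart of Murat's examples for control in coefficients [14].

**Theorem 6 (nonexistence without relaxation).** *Let $p=2$, $\alpha=1$, and $\Omega=(-10,10)\times(0,20)$. The following statements hold for every $T>0$, both in our solution class and in that of [2].*

(i) *For $f\equiv1$ and the piecewise affine support given on $\Omega$ by $y_0=\min\{2\rho,\sqrt2(|x_1|+x_2)\}$, problem $\mathbf{QVI}(y_0)$ has no solution.*

(ii) *Let $P=(0,2)$, let $\Omega_0$ be the disc of radius $1/2$ about $P$, and let*
$$y_0^{\rm ref}=2\min\{\rho,\,1+|x-P|\},\qquad\lambda_0=0,\qquad\lambda_1=\rho,\qquad f=\mathbf 1_S,\quad S=(2,2.1)\times(3.9,4).$$
*For all $\sigma>0$, $\sigma_1\ge0$, and $q<\infty$, the infimum in $(\mathbb P)$ is $0$ and is not attained. This remains true if all $H_0^1$ controls are admitted, as in [2], or if any slope bound $L>2$ is imposed.*

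**Proof.** **Step 1:** *Proof of (i).* Every $u\in\mathcal S(y_0)$ satisfies $u\le2\rho$ by (2.1). Downward vertical segments are descent paths of $g:=\sqrt2(|x_1|+x_2)\ge y_0$, and $u=0\le g$ on the bottom side of $\Omega$. Lemma 1(b) gives $u\le g$, so $u=y_0$.

A solution would therefore be constant in time. Since $|\nabla y_0|=2$ a.e. in $\Omega$, we may test (2.2) with $2\rho$ and obtain $\int_\Omega(2\rho-y_0)\le0$. This is false, because $y_0\le2\rho$ with strict inequality near $(0,1)$.

**Step 2:** *Zero cost is impossible in (ii).* The cost is nonnegative. If it vanishes, then $y_0=y_0^{\rm ref}$ and $y(t,P)=2$ for all $t$. As $y(t)$ is $2$-Lipschitz and vanishes on $\partial\Omega$, it follows that $y(t)\le y_0^{\rm ref}$. Thus $y\equiv y_0^{\rm ref}$.

Again $|\nabla y_0^{\rm ref}|=2$ a.e. in $\Omega$, so testing with $2\rho$ gives $\int_S(2\rho-y_0^{\rm ref})\le0$. On the closure of $W:=(2,2.1)\times(0,5)$ we have $\rho=x_2$, and $y_0^{\rm ref}<2\rho$ there exactly when $x_1^2<2x_2-3$. This inequality holds on $S$, a contradiction.

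**Step 3:** *The infimum is zero.* At points of $\overline W$ where $y_0^{\rm ref}<2\rho$, we have $x_2>3.5$ and
$$\partial_{x_2}y_0^{\rm ref}=\frac{2(x_2-2)}{|x-P|}>\frac{2(x_2-2)}{x_2-1}>1 .$$
Elsewhere in $\overline W$, $y_0^{\rm ref}=2x_2$. Hence downward vertical segments in $\overline W$ are descent paths of $y_0^{\rm ref}+\varepsilon\rho$ for every $\varepsilon\ge0$.

Let $0<\varepsilon\le1/4$. By Theorem 2, there is a paved support $z_0$ with $\operatorname{Lip}z_0\le2+\varepsilon$ and $y_0^{\rm ref}\le z_0\le y_0^{\rm ref}+\varepsilon\rho$ that agrees with $y_0^{\rm ref}$ on the vertical sides of $W$. Let $u_\varepsilon$ be the filling of $z_0$ in $W$. Lemma 1(b), applied along vertical segments, gives
$$y_0^{\rm ref}\le u_\varepsilon\le y_0^{\rm ref}+\varepsilon\rho .$$
In particular $u_\varepsilon\le9$ on $S$, whereas $u_\varepsilon\ge2(1+\sqrt{13})>9$ on the top side of $W$. A descent path from $S$ to $\partial W$ therefore reaches the bottom side or a vertical side. It follows that $x\succeq_{u_\varepsilon}\partial$ for all $x\in S$.

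By (4.1), every $v\in\mathcal K(u_\varepsilon,z_0)$ satisfies $v\le u_\varepsilon$ on $S$. By (2.1), $\mathcal K(u_\varepsilon,z_0)=\mathcal K(u_\varepsilon,u_\varepsilon)$. So the stationary function $y\equiv u_\varepsilon$ solves $\mathbf{QVI}(u_\varepsilon)$ in both solution classes, and no material accumulates.

Finally, $u_\varepsilon\to y_0^{\rm ref}$ uniformly and $|\nabla u_\varepsilon|\le|\nabla y_0^{\rm ref}|+\varepsilon$ a.e. The gradients converge weakly in $L^2$ and their norms converge, so they converge strongly in $L^2$. Being bounded, they converge in every $L^q$. Hence $J(u_\varepsilon,u_\varepsilon)\to0$. $\triangle$

In example (ii), the relaxed optimum keeps the support $y_0^{\rm ref}$ and sends all material along the vertical segments to $\partial\Omega$, past the crater at $P$.

## 8. Concluding Remarks

Theorem 4 identifies the smallest extension of Prigozhin's model that is closed under uniform convergence of equi-Lipschitz supports. Theorem 6 shows that the existence question for the continuous problem of [2] has a negative answer in general, and Theorem 5 supplies a solvable problem that describes its minimizing sequences under a slope bound.

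The results have several limits. The closure theorem concerns nonnegative Lipschitz supports in the plane, and existence in Theorem 5 uses the slope bound. The approximating supports are rough and may carry several solutions, of which we select one, as the formulation of $(\mathbb P)$ permits. Except in Theorem 6, their time derivatives are only shown to be measures. We have not shown that the exceptional set in Theorem 5(ii) is empty.

Natural next steps are a maximum principle for $(\overline{\mathbb P}_\varepsilon)$ that treats the routing $\pi_t$ as a control, for instance through discrete approximations [15], and the relaxation without a slope bound, where thin walls of finite height can appear.
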